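# The Footprint of Sub-Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-cluster based subspace clustering samples $n$ anchor points and enlarges each by its $m$ most correlated points in the full dataset, so that a small sample can draw on all $N$ observations. We ask how many different observations it actually draws on. For normalized Gaussian data we give a determinant formula for this number. The formula is accurate up to a universal power of $\log N$ for every covariance matrix, every dimension, and all $n$ and $m$. For a noiseless subspace it equals $\min(nm,N)$. With noise, the sub-clusters keep selecting the same points. Even if every point is an anchor, the number selected can be polynomially smaller than $N$, and even polylogarithmic. In fixed subspace dimension, the points of a sub-cluster are unusually clean but nearly collinear. We show that, as a result, the best tuned ridge distance between sub-clusters separates the subspaces precisely when $m$ exceeds $2\cot^2\theta\,\log N$, to first order, where $\theta$ is the smallest principal angle.

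## 1 Introduction

Many high dimensional datasets lie near a union of low dimensional subspaces, and subspace clustering is the task of finding which points belong to which subspace. On a large dataset it is expensive to compare all pairs of points. Li, Hannig and Mukherjee (2018) therefore proposed sub-cluster based subspace clustering (SBSC). It samples a few points, which we call anchors, attaches to each its nearest neighbors in the complete dataset, and clusters the resulting groups. The rationale is that these groups carry information from the whole dataset, and the reported gains grow with its size.

This rationale raises a question. How much of the dataset ends up in the sub-clusters, and is that part representative? One might expect $n$ sub-clusters with $m$ neighbors each to collect about $\min(nm,N)$ typical points. We show that this can be far from true in the noise model for which SBSC was designed, and we find the correct answer.

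### 1.1 Related Work

The neighbor rule of SBSC comes from the thresholding algorithm of Heckel and Bölcskei (2015). That paper and Li, Hannig and Mukherjee (2018) give conditions under which neighbors come from the correct subspace. The latter also gives sufficient conditions for the ridge distance to order sub-clusters correctly, when the subspace dimension exceeds $4\log N$. Neither studies how often different anchors select the same point.

The tendency of a few points to occur in many neighbor lists is called hubness. Newman, Rinott and Tversky (1983) found it in iterated limits of sample size and dimension. Radovanović, Nanopoulos and Ivanović (2010) related it to closeness to the data mean, and Angiulli (2018) studied reverse neighbor counts in high dimension. Li et al. (2026) give conditions under which an inserted central vector becomes the nearest neighbor of most points. Centering is a standard remedy (Suzuki et al., 2013). Our data are symmetric about the origin and have unit norm, so their hubs have a different cause.

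The closest quantitative work we know is in lossy compression. Zamir and Rose (2001) and Kontoyiannis and Zamir (2006) showed that the matching word in a random codebook follows a tilted law, and the latter bounded the entropy of its index from above. They treat codewords with i.i.d. coordinates and additive distortion, at the exponential scale. The idea that selection tilts the law of the selected point is theirs. The principle that noise dominates very small neighborhoods is known in local PCA (Kaslovsky and Meyer, 2014).

### 1.2 Contribution

Our first result is a two-sided, finite sample formula for the number of distinct neighbors of $n$ anchors. It requires no condition on the spectrum of the covariance and no relation between dimension and sample size. We know of no earlier estimate of this generality for cosine neighbors. The proof rests on an exact duality: the points that an anchor would select form an elliptical cone, and so do the anchors that would select a given point.

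For noisy subspaces, the formula gives an explicit exponent in one regime and a polylogarithmic count in another. It also shows that a few sub-clusters can contain the neighbors of almost all other points.

Our second result finds the sharp sub-cluster size for the correct neighborhood property in fixed subspace dimension. This size grows with $N$, so adding data without enlarging the sub-clusters destroys the property.

### 1.3 Paper Organization

Section 2 recalls the algorithm and defines its footprint. Section 3 gives the model, the assumptions and the two theorems. Section 4 evaluates the formula for noisy subspaces, and Section 5 concludes. All proofs are in the appendices.

### 1.4 Notation

Bold capitals are matrices and bold lowercase letters are vectors. The coordinates of $\mathbf z$ are $z_i$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $L=\log N$, and $\gamma$ for the standard Gaussian measure. The positive constants $c,C$ may change between lines. They are universal in everything concerning Theorem 1. The exponent in $L^{O(1)}$ may have either sign.

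## 2 The Algorithm and Its Footprint

The input consists of unit vectors $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^D$. SBSC proceeds as follows.

1. Choose $n$ anchors uniformly without replacement.
2. For each anchor $i$, let $\mathcal N_i$ contain the $m$ indices $j\ne i$ with the largest $|\langle\mathbf y_i,\mathbf y_j\rangle|$. The sub-cluster $\mathbf Y_i$ has the columns $\mathbf y_j$ for $j\in\mathcal C_i=\mathcal N_i\cup\{i\}$. (The original paper writes $d_{\max}$ for $m$.)
3. With $\mathbf R_i=\mathbf I-\mathbf Y_i(\mathbf Y_i^T\mathbf Y_i+\lambda\mathbf I)^{-1}\mathbf Y_i^T$, compute
$$\operatorname{dist}(i,j)=\|\mathbf R_i\mathbf Y_j\|_F+\|\mathbf R_j\mathbf Y_i\|_F .$$
4. Cluster the anchors spectrally using these distances, then classify the other points.

**Definition 1.** The *footprint* is the union of the sets $\mathcal N_i$ over all anchors. Its size is denoted by $F$.

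Deleting every point that is neither an anchor nor in the footprint leaves the clustering of the anchors unchanged. Clearly $m\le F\le\min(nm,N)$.

## 3 Size and Accuracy of Sub-Clusters

### 3.1 Model Specification

We use the model of Li, Hannig and Mukherjee (2018). There are $K$ subspaces $\mathcal S_k$ of dimension $d$, with orthogonal projectors $\mathbf P_k$. A point of cluster $k$ is
$$\mathbf y_j=\frac{\mathbf x_j+\boldsymbol\varepsilon_j}{\|\mathbf x_j+\boldsymbol\varepsilon_j\|},\qquad \mathbf x_j\sim N(0,\mathbf P_k),\quad \boldsymbol\varepsilon_j\sim N(0,d\sigma^2\mathbf I),$$
with all vectors independent. The noise to signal ratio is $s=\sigma^2D$, and the noise energy is $\kappa=ds$. We write $\bar{\mathbf x}_j=\mathbf x_j/\|\mathbf x_j\|$. The next two notions are taken from that paper.

**Definition 2.** The *sub-cluster preserving property* holds if no sub-cluster mixes different clusters.

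**Definition 3.** The *correct neighborhood property* holds if $\operatorname{dist}(i,j)<\operatorname{dist}(i,l)$ for all distinct anchors such that $j$ is in the cluster of $i$ and $l$ is not.

Let $F_k$ be the footprint size computed from cluster $k$ and its anchors alone. When the sub-cluster preserving property holds, $F=\sum_kF_k$. In every case, $\sum_kF_k$ bounds the number of points selected by an anchor of their own cluster. We therefore count within one cluster, and we allow it an arbitrary covariance.

### 3.2 Theoretical Properties

#### 3.2.1 Assumptions

**A1.** The data are $N$ independent $N(0,\boldsymbol\Sigma)$ vectors scaled to unit norm, where $\boldsymbol\Sigma$ has rank at least two. Also $1\le n\le N$ and $1\le m<N$.

**A2.** The data follow Section 3.1 with $N/K$ points per cluster, and $N\to\infty$.

- The numbers $K\ge2$, $d\ge2$ and $s>0$ are fixed.
- The subspaces are fixed in $\mathbb R^{Kd}\subset\mathbb R^D$. The smallest principal angle between two of them is $\theta\in(0,\pi/2)$.
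- We have $n,m\to\infty$ and $n,m\le L^{c_0}$ for a fixed $c_0$. Also $D\ge L^{C_0}$, where $C_0$ is large enough in terms of $c_0$.
- The parameter $\lambda\in[0,1]$ may depend on $N$.

Assumption A1 is used for Theorem 1, and covers a single cluster through $\boldsymbol\Sigma=\mathbf P_k+d\sigma^2\mathbf I$. Assumption A2 is used for Theorem 2. It describes a few small sub-clusters drawn from a very large dataset.

#### 3.2.2 Main Theorems

Define
$$\mathbf A=\mathbf I+T\boldsymbol\Sigma,\qquad \mathbf B=\mathbf I+t(\mathbf A-\mathbf I)^2\mathbf A^{-1},$$
where $T>0$ and then $t>0$ are the unique solutions of
$$\det\mathbf A=\|\mathbf A\|\,(N/m)^2,\qquad \det\mathbf B=\|\mathbf A\|\,n^2. \tag{1}$$
Put
$$\Psi(n,m)=\max_{0\le\beta\le1}\tfrac12\log\det\big((1-\beta)\mathbf I+\beta\mathbf A^{-1}\mathbf B\big),\qquad V(n,m)=nm\,e^{-\Psi(n,m)}. \tag{2}$$
These definitions make sense for all real $n\ge1$ and $0<m<N$.

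**Theorem 1.** There is a universal constant $C$ such that, under A1 and for $N\ge C$,
$$L^{-10}\,V(n,m)\le F\le L^{10}\,V(n,m)$$
with probability at least $1-C/L$. The same bounds hold for $\mathbb EF$.

In (2), the choice $\beta=0$ gives the trivial bound $nm$, and $\beta=1$ gives the trivial bound $N$. An interior maximizer measures the further loss caused by anchors preferring the same points.

The next theorem describes the effect of selection on the distances. Let
$$\nu=\frac{\kappa}{2L},\qquad \omega=\frac{\nu}{\nu+\lambda},\qquad h=\frac{\omega m}{2L},\qquad g=\frac{1+\omega h}{(1+h)^2}.$$

**Theorem 2.** Under A2, the following hold with probability tending to one.

(a) The sub-cluster preserving property holds. Uniformly over distinct anchors,
$$\operatorname{dist}(i,j)/\sqrt m=\Delta_{ij}+\Delta_{ji}+o(1),$$
where, for $i$ in cluster $k$,
$$\Delta_{ij}^2=1-(1-g)\|\mathbf P_k\bar{\mathbf x}_j\|^2-g\langle\bar{\mathbf x}_i,\bar{\mathbf x}_j\rangle^2 .$$

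(b) The correct neighborhood property holds if $\limsup g<\sin^2\theta$, and fails if $\liminf g>\sin^2\theta$.

At $g=0$, the quantity $\Delta_{ij}$ is the distance to the true subspace. At $g=1$, it depends only on the two anchors, and the neighbors reveal no other direction of the subspace.

By Cauchy–Schwarz, $g\ge(1+m/(2L))^{-1}$, with equality at $\lambda=0$. Hence the sharp sub-cluster size is
$$m^*=2\cot^2\theta\,\log N .$$
If $m\le(1-\epsilon)m^*$, the property fails for every sequence $\lambda\in[0,1]$. If $m\ge(1+\epsilon)m^*$, it holds for $\lambda=o(1/L)$. The threshold depends on neither the noise level nor $d$. For a fixed $\lambda>0$, it rises to $4\lambda\kappa^{-1}(\csc\theta-1)\log^2N$.

## 4 Results for Noisy Subspaces

### 4.1 Size of the Footprint

**Corollary 1.** Consider one cluster of $N\to\infty$ points from Section 3.1, with $d\ge2$ and $s$ fixed. The following hold with probability tending to one.

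(a) If $s=0$, then $F=L^{O(1)}\min(nm,N)$.

(b) Let $s>0$, $d/L\to\alpha\in(0,\infty)$, $D/d\to\infty$ and $m=N^{o(1)}$. Let $\tau$ solve $\tau+\log(1+\tau/s)=2/\alpha$, and put $r=(e^\tau-1)/\tau$. For $n=N$,
$$F=N^{1-\eta+o(1)},\qquad \eta=\frac\alpha2\Big(\log r-1+\frac1r\Big)>0 .$$

(c) Let $s>0$, $d$ be fixed, $D\ge L^2$ and $m\le L^{O(1)}$. Then
$$F=L^{O(1)}\big(1+nD^{-d/2}\big).$$

For $s=1$, part (b) gives about $N^{0.91}$ points when $\alpha=1$, and about $N^{0.59}$ when $\alpha=1/4$. In part (c), once $D\ge N^{2/d}$, every edge of the directed nearest neighbor graph ends in one set of polylogarithmic size.

### 4.2 Reusing the Footprint

A small footprint can save computation. The next bound uses the leave-one-out idea of Good (1953).

**Corollary 2.** Under A1, with $N\ge C$ and $n<N$, the $m$ neighbors of a given non-anchor all lie in the footprint with probability at least $1-mL^{10}e^{-\Psi(n,m)}$.

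One can therefore compute the footprint first and search only inside it afterwards. This takes at most $(m+1)nN$ inner products. Whenever the bound tends to one, it gives the exact neighbor lists of all but a vanishing fraction of the points.

In the setting of Corollary 1(b), $n=N^{1-\delta}$ suffices for any $0<\delta<\frac\alpha2(\tau-\log(1+\tau))$. In the setting of Corollary 1(c), a polylogarithmic $n$ suffices once $D$ exceeds a large enough power of $L$.

## 5 Conclusion

Sub-clusters search the whole dataset, but under noise they can return a small and atypical part of it. Theorem 1 counts that part, and Theorem 2 finds how large a sub-cluster must be to make up for the selection.

Theorem 1 is limited to Gaussian data, and it does not resolve logarithmic factors. Theorem 2 requires fixed $d$ and growing $D$, and it concerns the ordering of distances rather than the final spectral clustering. We have not studied numerically how quickly these asymptotics set in.

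## Appendix A. Proofs of Main Theorems

For Theorem 1, we restrict to the range of $\boldsymbol\Sigma$ and rotate, which leaves (1) and (2) unchanged. Thus $\boldsymbol\Sigma=\operatorname{diag}(\mu_i)$ with $\mu_1\ge\dots\ge\mu_D>0$ and $D\ge2$. The unnormalized data are $\boldsymbol\Sigma^{1/2}\mathbf z^{(j)}$ with $\mathbf z^{(j)}\sim\gamma$, and we may take the first $n$ as anchors.

Let $\mathbf G=\mathbf A-\mathbf I$, and let $a_i,b_i$ be the diagonal entries of $\mathbf A,\mathbf B$. Put
$$u_i=1-\frac1{a_i},\quad v_i=1-\frac1{b_i},\quad \rho_i=\frac{b_i}{a_i}=1-u_i+tu_i^2,\quad \chi_i=1-\beta+\beta\rho_i .$$
Then $\Psi$ is the maximum of the concave function $\phi(\beta)=\frac12\sum\log\chi_i$. From (1) and $1-1/a\le\log a$,
$$\prod_i\rho_i=\Big(\frac{nm}N\Big)^2,\qquad \rho_1\prod_{i\ge2}b_i=n^2,\qquad \sum_iu_i\le1+2\log\frac Nm. \tag{3}$$
In particular, $\prod(\rho_i/\chi_i)^{1/2}=V/N$ at a maximizing $\beta$.

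Suppose some $\rho_i\ge1$, as is the case when $\Psi>0$. Then $tu_1\ge1$, so $t\ge1$, and
$$\rho_1\ge\chi_1\ge1,\qquad \min_i\chi_i\ge\tfrac34,\qquad \sum_iv_i\le1+2\log n. \tag{4}$$
Since also $\chi_i\le b_i$, (3) gives $e^\Psi\le n$ in this case. Hence $V\ge m$ always.

We use the function $\psi(r)=e^{r^2/2}\,\mathbb P[|N(0,1)|\ge r]$. It decreases from $\psi(0)=1$, and $\psi(r)\sim\sqrt{2/\pi}/r$ as $r\to\infty$.

**Lemma 1.** Let $\mathbf M$ be diagonal with entries greater than one, and let $\mathbf f$ be a unit vector. Define
$$\mathcal K(\mathbf M,\mathbf f)=\{\mathbf z:(\mathbf f^T\mathbf M\mathbf z)^2\ge(\mathbf f^T\mathbf M\mathbf f)\,\mathbf z^T(\mathbf M-\mathbf I)\mathbf z\},\qquad q=\Big(\frac{\mathbf f^T\mathbf M\mathbf f}{\det\mathbf M}\Big)^{1/2}.$$
Then $q\le1$, and the cone $\mathcal K=\mathcal K(\mathbf M,\mathbf f)$ satisfies

(a) $cq/\sqrt{\log(3/q)}\le\gamma(\mathcal K)\le q$;

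(b) $\gamma\big(\mathcal K\cap\{|z_1|>3R\,(\mathbf f^T\mathbf M\mathbf f/M_{11})^{1/2}\}\big)\le2e^{-R^2/2}$ for $R>0$.

*Proof.* Write $\mathbf z=z_0\mathbf f+\mathbf z_\perp$. Let $\mathbf S$ be the Schur complement of $\mathbf f^T\mathbf M\mathbf f$ in $\mathbf M$, acting on $\mathbf f^\perp$. Then
$$\mathbf z^T\mathbf M\mathbf z-\frac{(\mathbf f^T\mathbf M\mathbf z)^2}{\mathbf f^T\mathbf M\mathbf f}=\mathbf z_\perp^T\mathbf S\mathbf z_\perp=\min_{z_0}\mathbf z^T\mathbf M\mathbf z .$$
So $\mathbf S\succeq\mathbf I$, $\det\mathbf S=q^{-2}$, and $\mathcal K=\{|z_0|\ge r(\mathbf z_\perp)\}$, where $r(\mathbf z_\perp)^2=\mathbf z_\perp^T(\mathbf S-\mathbf I)\mathbf z_\perp$.

If $\mathbf h\sim N(0,\mathbf M^{-1})$, then $\mathbf h_\perp\sim N(0,\mathbf S^{-1})$. Integrating out $z_0$ gives, for measurable $E$,
$$\gamma(\mathcal K\cap\{\mathbf z_\perp\in E\})=q\,\mathbb E\big[\psi(r(\mathbf h_\perp));\ \mathbf h_\perp\in E\big]. \tag{5}$$
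We have $c/(1+r)\le\psi(r)\le1$ and $\mathbb E\,r(\mathbf h_\perp)^2=\operatorname{tr}(\mathbf I-\mathbf S^{-1})\le2\log(1/q)$. Jensen's inequality now gives (a).

For (b), put $\ell=(\mathbf f^T\mathbf M\mathbf f/M_{11})^{1/2}$. Both $|f_1|$ and $M_{11}^{-1/2}$ are at most $\ell$. So the Gaussian variable $(\mathbf h_\perp)_1=h_1-f_1\mathbf f^T\mathbf h$ has standard deviation at most $2\ell$. If $|z_1|>3R\ell$, then $|z_0|>R$ or $|(\mathbf z_\perp)_1|>2R\ell$. Bound the first event directly and the second by (5). ∎

For an anchor $\mathbf x\neq0$, define
$$\mathcal K_{\mathbf x}(T)=\{\mathbf z:(\mathbf x^T\mathbf G\mathbf z)^2\ge(\mathbf x^T\mathbf G^2\mathbf A^{-1}\mathbf x)(\mathbf z^T\mathbf G\mathbf z)\}. \tag{6}$$
This is the set where the squared cosine between $\boldsymbol\Sigma^{1/2}\mathbf x$ and $\boldsymbol\Sigma^{1/2}\mathbf z$ is at least $\sum\mu_iu_ix_i^2/\sum\mu_ix_i^2$. That level increases from 0 to 1 with $T$. So these sets are the nested cosine neighborhoods of the anchor, and their measure decreases continuously from 1 to 0.

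Moreover, $\mathcal K_{\mathbf x}(T)=\mathcal K(\mathbf A,\mathbf f)$ with $\mathbf f\propto\mathbf A^{-1}\mathbf G\mathbf x$. Writing $T(m)$ for the solution of (1), Lemma 1 gives
$$\gamma\big(\mathcal K_{\mathbf x}(T(m))\big)\le(a_1/\det\mathbf A)^{1/2}=m/N\quad\text{for every }\mathbf x. \tag{7}$$

The next lemma reads (6) as a condition on the anchor. Let
$$w(\mathbf z)=\gamma\{\mathbf x:\mathbf z\in\mathcal K_{\mathbf x}(T)\},\qquad Q(\mathbf z)=\sum_i(1-1/\rho_i)z_i^2,\qquad Z(\mathbf z)=\sum_iv_iz_i^2/\rho_i .$$

**Lemma 2.** (a) If $Q(\mathbf z)\le-1$, then $w(\mathbf z)\le n^{-1}(\mathbf z^T\mathbf G\mathbf z/a_1)^{1/2}$.

(b) If $Q(\mathbf z)\ge0$ and $\mathbf z\ne0$, then $w(\mathbf z)\ge cq/\sqrt{\log(3/q)}$ for some $q\le1$ with
$$q^2\ge\frac{\max\{1,(a_1-1)z_1^2/Z(\mathbf z)\}}{a_1n^2}.$$

*Proof.* The set measured by $w(\mathbf z)$ is
$$\{\mathbf x:t(\mathbf x^T\mathbf G\mathbf z)^2\ge(\mathbf z^T\mathbf G\mathbf z)\,\mathbf x^T(\mathbf B-\mathbf I)\mathbf x\}.$$
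Since $t\mathbf G^2-\mathbf G\mathbf B=t\mathbf G^2\mathbf A^{-1}-\mathbf G=\mathbf B-\mathbf A$, we have
$$t\,\mathbf z^T\mathbf G^2\mathbf B^{-1}\mathbf z=\mathbf z^T\mathbf G\mathbf z+Q(\mathbf z). \tag{8}$$
If $Q(\mathbf z)<0$, Markov's inequality, the rank one determinant formula and (8) give
$$w(\mathbf z)\le\mathbb E_{\mathbf x}\exp\Big(\frac{t(\mathbf x^T\mathbf G\mathbf z)^2}{2\,\mathbf z^T\mathbf G\mathbf z}-\frac{\mathbf x^T(\mathbf B-\mathbf I)\mathbf x}2\Big)=\Big(\frac{\mathbf z^T\mathbf G\mathbf z}{-Q(\mathbf z)\det\mathbf B}\Big)^{1/2}.$$
This proves (a).

If $Q(\mathbf z)\ge0$, then (8) shows that the set contains $\mathcal K(\mathbf B,\mathbf f)$ with $\mathbf f\propto\mathbf B^{-1}\mathbf G\mathbf z$. Here $\mathbf f^T\mathbf B\mathbf f\ge1$, and
$$\mathbf f^T\mathbf B\mathbf f=\frac{t\,\mathbf z^T\mathbf G^2\mathbf B^{-1}\mathbf z}{t\,\mathbf z^T\mathbf G^2\mathbf B^{-2}\mathbf z}\ge\frac{\mathbf z^T\mathbf G\mathbf z}{Z(\mathbf z)}\ge\frac{(a_1-1)z_1^2}{Z(\mathbf z)}.$$
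Lemma 1(a) gives (b). ∎

**Lemma 3.** The function $\Psi(n,m)$ is nondecreasing in each argument.

*Proof.* Increasing $n$ increases $t$, and hence every $\rho_i$.

Now fix $n$. Increasing $m$ decreases $T$, so let $\partial=-T\,d/dT$. Write $b_i=1+tT^2\mu_i^2/a_i$ and $\bar u=-\partial\log(tT^2)$. Then
$$\partial\log a_i=-u_i,\qquad \partial\log b_i=v_i(u_i-\bar u),\qquad \sum_iv_i(u_i-\bar u)=-u_1,$$
where the last identity comes from differentiating (1).

Suppose $\Psi>0$, so that $\sum(\rho_i-1)>0$. The numbers $v_i-u_i$, $\rho_i-1$ and $tu_i-1$ have the same sign. Therefore
$$\sum_iv_i(tu_i-1)\ge\sum_iu_i(tu_i-1)=\sum_i(\rho_i-1)>0 .$$
It follows that $t\bar u>1$. Thus $u_*=\min(\bar u,u_1)$ satisfies $tu_*\ge1$.

Fix $\beta$. Put $\rho(u)=1-u+tu^2$ and $\pi(u)=\beta\rho(u)/(1-\beta+\beta\rho(u))$, a nondecreasing function of $\rho(u)$. Since $\rho(u)-\rho(u_*)=(u-u_*)(tu+tu_*-1)$, we have $\pi(u)\le\pi(u_*)$ for $0\le u\le u_*$, and $\pi(u)\ge\pi(u_*)$ for $u\ge u_*$. Hence
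$$2\,\partial\phi(\beta)=\Big[\sum_i\pi(u_i)u_i-\pi(u_*)u_1\Big]+\sum_i\big(\pi(u_i)-\pi(u_*)\big)v_i(u_i-\bar u)\ge0,$$
because the bracket and every term of the last sum are nonnegative.

Taking a maximizing $\beta$ shows that the lower right derivative of $\Psi$ in $m$ is nonnegative wherever $\Psi>0$. The same holds where $\Psi=0$, since $\Psi\ge0$. As $\Psi$ is continuous, it is nondecreasing. ∎

**Lemma 4.** Let $X=\sum_i\alpha_i\zeta_i^2$, where the $\zeta_i$ are independent standard normals and $\sum\alpha_i=0$. For $0<\epsilon\le1$,
$$\mathbb P\big[0\le X\le\epsilon\sqrt{\operatorname{Var}X}\big]\ge c\epsilon .$$

*Proof.* We may assume $\operatorname{Var}X=1$. Then $\mathbb EX^4\le15$, so Hölder's inequality gives $\mathbb EX_+=\mathbb EX_-\ge1/(2\sqrt{15})$. By Cauchy–Schwarz, each sign has probability at least $1/60$. By Chebyshev's inequality, each of $[-11,0]$ and $[0,11]$ has probability at least $1/120$.

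Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). This class contains the gamma laws and is closed under real scaling and independent sums, so $X$ is unimodal. If $[0,\epsilon]$ has probability at least $1/240$, we are done. Otherwise the density is at least $1/2640$ somewhere in $[-11,0]$ and somewhere in $[\epsilon,11]$. By unimodality, the same bound holds throughout $[0,\epsilon]$. ∎

**Proof of Theorem 1.** Write $V=V(n,m)$. There are three steps.

**Step 1: the upper bound.** If $\Psi(n,m)=0$, then $F\le nm=V$. Put $p=12mL/N$. If $p\ge1$, then $F\le N\le12LV$. So assume $\Psi(n,m)>0$ and $p<1$.

For each $\mathbf x$, choose $T_{\mathbf x}$ with $\gamma(\mathcal K_{\mathbf x}(T_{\mathbf x}))=p$. At this value, let $q_{\mathbf x}$ be the number $q$ of Lemma 1, and let $\delta_{\mathbf x}=(a_1/\det\mathbf A)^{1/2}$. Lemma 1(a) gives
$$p\le q_{\mathbf x}\le\delta_{\mathbf x}<1,\qquad q_{\mathbf x}\le Cp\sqrt L .$$
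Say that $\mathbf x$ has class $j$ if $2^{j-1}m<N\delta_{\mathbf x}\le2^jm$. Then $1\le j\le2L$.

By the binomial Chernoff bound, the cone $\mathcal K_{\mathbf x}(T_{\mathbf x})$ of an anchor contains fewer than $m$ other points with probability at most $N^{-4}$. Apply Lemma 1(b) with $R=\sqrt{6L}$, and take a union bound over pairs. Outside an event of probability $3/N$, every neighbor $\mathbf z$ of every anchor $\mathbf x$ satisfies
$$\mathbf z\in\mathcal K_{\mathbf x}(T_{\mathbf x}),\qquad |z_1|\le3Rq_{\mathbf x}/\delta_{\mathbf x}\le\epsilon_j:=CL^22^{-j},$$
where $j$ is the class of $\mathbf x$. The exceptional event contributes at most 3 to $\mathbb EF$.

A class with $2^jm\ge N$ contributes at most $N\epsilon_j\le CL^2m\le CL^2V$. For any other class, $\mathcal K_{\mathbf x}(T_{\mathbf x})\subset\mathcal K_{\mathbf x}(T(2^jm))$. Its contribution is therefore at most
$$N\,\mathbb E\big[\min(1,nw(\mathbf z));\ |z_1|\le\epsilon_j\big], \tag{9}$$
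where $w$, $\mathbf A$ and $\mathbf G$ are now taken at $T(2^jm)$.

By (3), $\operatorname{tr}\mathbf G\le a_1\sum u_i\le Ca_1L$. Jensen's inequality gives $\mathbb E\exp(\mathbf z^T\mathbf G\mathbf z/(4\operatorname{tr}\mathbf G))\le\sqrt2$. Hence $\mathbf z^T\mathbf G\mathbf z\le Ca_1L^2$ outside a set of measure $1/N$.

Let $Q_k$ be the form $Q$ for the parameters $(2^kn,2^jm)$, where $0\le k\le\lceil\log_2N\rceil$. Consider the first $k$ with $Q_k(\mathbf z)>-1$, if there is one. Outside the set just discarded, Lemma 2(a) gives
$$\min(1,nw(\mathbf z))\le\frac{CL}N+CL\sum_k2^{-k}\,\mathbf 1\{Q_k(\mathbf z)>-1\}.$$

For each $k$, take $\rho_i,\chi_i$ and a maximizing $\beta$ at those parameters. Then
$$\gamma(Q_k>-1,\ |z_1|\le\epsilon_j)\le e^{1/2}\,\mathbb E\big[e^{(1-\beta)Q_k/2};\ |z_1|\le\epsilon_j\big]\le e^{1/2}\epsilon_j\prod_{i\ge2}(\rho_i/\chi_i)^{1/2}.$$
By Lemma 3, $\Psi(2^kn,2^jm)\ge\Psi(n,m)>0$. So (4) allows us to include the factor $i=1$ in the product. The product is then $V(2^kn,2^jm)/N\le2^{j+k}V/N$.

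Summing over $k$ bounds (9) by $CL^4V$. Summing over $j$ gives $\mathbb EF\le CL^5V$. Markov's inequality completes the upper bound.

**Step 2: many points are likely to be selected.** In this step and the next, let $m'=m/L$ and $T=T(m')$. Put $W(n)=\mathbb E\min(1,nw(\mathbf z))$. We claim that, for real $1\le n\le N^2$,
$$N\,W(n)\ge L^{-7}V(n,m'). \tag{10}$$

First suppose that $\phi'(\beta)=0$ for some $\beta\in[0,1]$, that is, $\sum(\rho_i-1)/\chi_i=0$. Then $\beta$ is a maximizer and (4) holds. Let $\tilde\gamma$ be the law of $z_i=\zeta_i\sqrt{\rho_i/\chi_i}$, with $\zeta_i$ independent standard normals. Then
$$\frac{d\gamma}{d\tilde\gamma}=\frac{V(n,m')}N\,e^{-(1-\beta)Q/2},\qquad Q=\sum_i\frac{\rho_i-1}{\chi_i}\zeta_i^2 .$$
The coefficients of $(1-\beta)Q$ sum to zero, and each is at least $-u_i$. By (3), their absolute values sum to at most $CL$. Lemma 4 therefore gives
$$\tilde\gamma\big(Q\ge0,\ (1-\beta)Q\le1\big)\ge c/L .$$

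By (4), $\tilde\gamma(|z_1|<L^{-2})\le L^{-2}$. Also $Z$ has mean $\sum v_i/\chi_i\le CL$ under $\tilde\gamma$, so $\tilde\gamma(Z>L^4)\le CL^{-3}$. After these two events are removed, a set of $\gamma$-measure at least $cV(n,m')/(NL)$ remains. On it, Lemma 2(b) applies with $q^2\ge L^{-8}/(2n^2)$, and gives $nw\ge L^{-5}$. This proves (10) in the stationary case.

If $\phi'(0)<0$, then $V(n,m')=nm'$. Increase $n$ to the value $n_0$ at which $\phi'(0)=0$. There $\prod\rho_i\le1$, so $n_0\le N/m'\le N^2$, and $V(n_0,m')=n_0m'$. Now use $W(n)\ge(n/n_0)W(n_0)$.

If $\phi'(1)>0$, then $V(n,m')=N$. Decrease $t$ until $\phi'(1)=0$. There $\rho_1\ge1$, so the corresponding $n_1$ lies in $[1,n]$ by (3), and $V(n_1,m')=N$. Now use $W(n)\ge W(n_1)$.

This proves (10). With $W=W(n)$, Lemma 3 gives $NW\ge L^{-8}V$.

**Step 3: from measure to count.** If $NW\le mL$, then $F\ge m\ge L^{-9}V$. Assume $NW>mL$.

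Let $\bar n=\lceil n/2\rceil$, and write $\mathcal K_i=\mathcal K_{\mathbf z^{(i)}}(T)$. By (7), each $\mathcal K_i$ has measure at most $m'/N$. The variable $X=\gamma(\bigcup_{i\le\bar n}\mathcal K_i)$ satisfies
$$\mathbb EX=\mathbb E[1-(1-w)^{\bar n}]\ge W/4 .$$
Let $X_i$ be the measure of the union without $\mathcal K_i$. Then $0\le X-X_i\le m'/N$ and $\sum_i(X-X_i)\le X$. The Efron–Stein inequality gives
$$\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2\le(m'/N)\,\mathbb EX .$$
So $X\ge W/8$ with probability at least $1-C/L$.

Call an index $j>\bar n$ *covered* if $\mathbf z^{(j)}$ lies in the union. Given the first $\bar n$ points, the number of covered indices is binomial with mean at least $NX/3$. By Chebyshev's inequality, it is at least $NW/48$ with probability at least $1-C/L$.

Call a covered $j$ *lost* if the first cone $\mathcal K_i$ containing it also contains $m$ points with indices $l\notin\{i,j\}$. A covered index that is not lost belongs to $\mathcal N_i$. Condition on $\mathbf z^{(j)}$ and write $w=w(\mathbf z^{(j)})$. The probability that $\mathcal K_i$ is the first such cone and contains $\mathbf z^{(l)}$ is at most
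$$(m'/N)\,w(1-w)^{(i-2)_+}.$$
Here we drop the condition $\mathbf z^{(j)}\notin\mathcal K_l$ when $l<i$, and integrate over $\mathbf z^{(l)}$ first.

Summing over $i$ and $l$ and dividing by $m$ shows that $j$ is lost with conditional probability at most $2\min(1,nw)/L$. So the expected number of lost indices is at most $2NW/L$. With probability at least $1-C/L$, we obtain $F\ge NW/96\ge L^{-9}V$. The lower bound on $\mathbb EF$ follows. ∎

**Proof of Theorem 2.** Constants may now depend on the fixed quantities in A2. Passing to subsequences, we may assume that $m/L$ converges in $[0,\infty]$. Put
$$\boldsymbol\xi_j=\frac{\mathbf x_j}{\sqrt{\|\mathbf x_j\|^2+\kappa}},\qquad \nu_j=\frac\kappa{\|\mathbf x_j\|^2+\kappa}.$$
Gaussian and chi-square tail bounds show that, with probability $1-o(1)$, we have $\max_j\|\mathbf x_j\|^2\le(2+o(1))L$, every anchor has $\|\mathbf x_i\|\ge1/n$, and
$$\langle\mathbf y_j,\mathbf y_l\rangle=\langle\boldsymbol\xi_j,\boldsymbol\xi_l\rangle+\nu_j\mathbf 1\{j=l\}+O(L/\sqrt D)\quad\text{for all }j,l. \tag{11}$$

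**Step 1: the shape of a sub-cluster.** Fix an anchor $i$ in cluster $k$, and write $\bar{\mathbf x}=\bar{\mathbf x}_i$. By (11), its neighbors are ranked by the score $|\langle\bar{\mathbf x},\boldsymbol\xi_j\rangle|$, up to an error $O(nL/\sqrt D)=o(L^{-2})$. Points of other clusters have score at most $\cos\theta$.

For $j\ne i$ in cluster $k$, write $\mathbf x_j=r_j\bar{\mathbf x}+\mathbf w_j$ with $\mathbf w_j\perp\bar{\mathbf x}$. The squared score is at least $T/(1+T)$ exactly on
$$J(T)=\{j:r_j^2\ge T(\kappa+\|\mathbf w_j\|^2)\}.$$
Let $\boldsymbol\zeta$ be standard normal in $\mathbb R^{d-1}$. Integrating out $r_j$, we get, as $T\to\infty$,
$$\mathbb P[j\in J(T)]=\frac{e^{-\kappa T/2}}{(1+T)^{(d-1)/2}}\,\mathbb E\,\psi\Big(\sqrt{\kappa T+\tfrac T{1+T}\|\boldsymbol\zeta\|^2}\Big)\sim\sqrt{\frac2{\pi\kappa}}\;T^{-d/2}e^{-\kappa T/2}. \tag{12}$$
The same calculation describes a point conditioned on $j\in J(T)$. The sign of $r_j$ is uniform and independent of $\mathbf w_j$. The density of $\sqrt{1+T}\,\mathbf w_j$ relative to the standard Gaussian is bounded and tends pointwise to one.

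Fix a small $\epsilon>0$. Choose sets $J_\pm=J(T_\pm)$ with expected sizes $m\pm\epsilon(m+L)$, taking $J_-=\emptyset$ if the smaller number is below one. Choose intermediate sets in the same way with $\epsilon/2$. By (12), all the levels used equal $(1+o(1))/\nu$. Each $T_\pm$ differs from its intermediate level by at least $c\epsilon$, which is a score gap of at least $c\epsilon/L^2$.

By binomial concentration, the sizes of the intermediate sets lie on opposite sides of $m$, except with probability $Ce^{-c\epsilon^2L}$. The score gaps exceed the ranking error, so
$$J_-\subset\mathcal N_i\subset J_+ .$$
A union bound over the anchors proves the sub-cluster preserving property. It also gives, uniformly over neighbors,
$$\|\mathbf x_j\|^2=(2+o(1))L,\qquad \nu_j=(1+o(1))\nu,\qquad \boldsymbol\xi_j=\pm\bar{\mathbf x}+o(1). \tag{13}$$

Let $\boldsymbol\zeta_j=\operatorname{sign}(r_j)\bar{\mathbf x}+\mathbf w_j/\sqrt\nu$. Given either of the sets $J_\pm$, these vectors for $j$ in that set are independent and uniformly sub-Gaussian, with second moment $\mathbf P_k+o(1)$. Bernstein's inequality gives
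$$\sum_{j\in J_\pm}\boldsymbol\zeta_j\boldsymbol\zeta_j^T=m\mathbf P_k+O(\epsilon(m+L)),$$
except with probability $Ce^{-c\epsilon^2L}$. The sum over $\mathcal N_i$ lies between these two matrices. Letting $\epsilon\to0$ slowly, we obtain for all anchors
$$\sum_{j\in\mathcal N_i}\frac{\mathbf w_j\mathbf w_j^T}\nu=m(\mathbf P_k-\bar{\mathbf x}\bar{\mathbf x}^T)+o(m+L),\qquad \sum_{j\in\mathcal N_i}\frac{\operatorname{sign}(r_j)\mathbf w_j}{\sqrt\nu}=o\big(\sqrt{m(m+L)}\big). \tag{14}$$
When $m/L\to0$, the second estimate follows from the first by Cauchy–Schwarz. Otherwise it is the off-diagonal block of the matrix estimate.

**Step 2: the ridge residuals.** Define
$$\mathbf H=\sum_{j\in\mathcal C_i}\frac{\boldsymbol\xi_j\boldsymbol\xi_j^T}{\nu_j+\lambda},\qquad \mathbf H'=\sum_{j\in\mathcal C_i}\frac{\nu_j\,\boldsymbol\xi_j\boldsymbol\xi_j^T}{(\nu_j+\lambda)^2},\qquad \mathbf H_*=h_0\bar{\mathbf x}\bar{\mathbf x}^T+h(\mathbf P_k-\bar{\mathbf x}\bar{\mathbf x}^T),$$
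where $h_0=m/(\nu+\lambda)\to\infty$. The anchor contributes only $O(h_0/m)\,\bar{\mathbf x}\bar{\mathbf x}^T$ to each sum.

Split $\mathcal S_k$ into the line through $\bar{\mathbf x}$ and its complement. By (13) and (14), the diagonal blocks of $\mathbf H-\mathbf H_*$ are $o(h_0)$ and $o(1+h)$, and the off-diagonal block is $o(\sqrt{h_0(1+h)})$. The same holds for $\mathbf H'-\omega\mathbf H_*$. Thus, with $\mathbf J=(\mathbf I+\mathbf H_*)^{-1/2}$,
$$\mathbf J(\mathbf H-\mathbf H_*)\mathbf J=o(1),\qquad \mathbf J(\mathbf H'-\omega\mathbf H_*)\mathbf J=o(1). \tag{15}$$

Squared ridge residuals depend only on inner products. Without the error term in (11), the Gram matrix of $\mathcal C_i$ has all eigenvalues at least $c/L$. Dropping that term therefore changes each squared residual by at most $L^{O(1)}/\sqrt D=o(1)$.

After it is dropped, the ridge coefficients of a point $l\notin\mathcal C_i$ minimize
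$$\Big\|\boldsymbol\xi_l-\sum_jc_j\boldsymbol\xi_j\Big\|^2+\sum_j(\nu_j+\lambda)c_j^2+\nu_l .$$
The solution is $c_j=\boldsymbol\xi_j^T(\mathbf I+\mathbf H)^{-1}\boldsymbol\xi_l/(\nu_j+\lambda)$. Removing the penalty $\lambda\sum c_j^2$ and using (15), we get
$$\begin{aligned}\|\mathbf R_i\mathbf y_l\|^2&=\nu_l+\boldsymbol\xi_l^T(\mathbf I+\mathbf H)^{-1}(\mathbf I+\mathbf H')(\mathbf I+\mathbf H)^{-1}\boldsymbol\xi_l+o(1)\\&=\nu_l+\boldsymbol\xi_l^T(\mathbf I+\omega\mathbf H_*)(\mathbf I+\mathbf H_*)^{-2}\boldsymbol\xi_l+o(1).\end{aligned}$$
The last matrix has eigenvalue $o(1)$ on $\bar{\mathbf x}$, eigenvalue $g$ on the rest of $\mathcal S_k$, and eigenvalue 1 on $\mathcal S_k^\perp$.

Now let $j$ be another anchor. For $l\in\mathcal N_j\setminus\mathcal C_i$, (13) gives $\|\mathbf R_i\mathbf y_l\|^2=\Delta_{ij}^2+o(1)$. If $l\in\mathcal N_j\cap\mathcal N_i$, then $\bar{\mathbf x}_j=\pm\bar{\mathbf x}_i+o(1)$, so $\Delta_{ij}=o(1)$. The residual is also $o(1)$, because coefficients $\pm1/m$ on $\mathcal N_i$ make the ridge objective $o(1)$. The indices $l=i$ and $l=j$ contribute at most one each. Summing over $l\in\mathcal C_j$ proves (a).

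**Step 3: comparing distances.** For anchors in the same cluster, $\Delta_{ij}^2=g(1-\langle\bar{\mathbf x}_i,\bar{\mathbf x}_j\rangle^2)\le g$. For anchors in different clusters, $\Delta_{ij}^2\ge1-\|\mathbf P_k\bar{\mathbf x}_j\|^2\ge\sin^2\theta$. This proves the first half of (b).

For the second half, take principal vectors $\mathbf p,\mathbf p'$ of two subspaces at angle $\theta$. Take also a unit vector $\mathbf p''\perp\mathbf p$ in the subspace of $\mathbf p$. Since $n\to\infty$, with probability $1-o(1)$ there are anchors $i,l,j$ in the corresponding clusters whose directions are within $o(1)$ of $\mathbf p,\mathbf p',\mathbf p''$. By (a),
$$\operatorname{dist}(i,l)/\sqrt m=2\sin\theta+o(1),\qquad \operatorname{dist}(i,j)/\sqrt m=2\sqrt g+o(1).$$
These violate Definition 3 when $\liminf g>\sin^2\theta$. ∎

## Appendix B. Proofs of the Corollaries

**Proof of Corollary 1.** By Theorem 1 it suffices to evaluate $V$. The covariance has $d$ eigenvalues $1+ds/D$ and $D-d$ eigenvalues $ds/D$.

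(a) On the range of $\boldsymbol\Sigma$, all $\rho_i$ are equal. So $\phi$ is monotone, and $V=\min(nm,N)$.

(b) We treat $n=N^{1-\delta}$ with $0\le\delta<1$. Since $d\asymp L$, the first equation in (1) keeps $T$ bounded and gives $\log(1+T)+sT\to2/\alpha$. Hence $sT\to\tau$. The second equation then keeps $t$ bounded.

Thus $u_D\to0$ and $(D-d)(1-\rho_D)=(\tau+o(1))d$. By (3), $\log\rho_1\to\tau-2\delta/\alpha$. Uniformly in $\beta$,
$$\phi(\beta)/L\to\frac\alpha2\Big[\log\big(1-\beta+\beta e^{\tau-2\delta/\alpha}\big)-\beta\tau\Big].$$
For $\delta=0$, the maximum is attained at $1+\beta(e^\tau-1)=r$ and equals $\eta$. In general, the maximum is positive exactly when $e^{\tau-2\delta/\alpha}>1+\tau$. This is the range of $\delta$ stated in Section 4.2.

(c) Equation (1) gives $T\asymp L$ and $(D-d)u_D=2L+O(\log L)$. If $t\le1$, it also gives $n\le L^{O(1)}$, and the claim follows from $m\le V\le nm$.

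Suppose $t>1$, so that $\rho_1\asymp t$. Put $y=(D-d)tu_D^2\asymp tL^2/D$. By (1), $y=O(L)$. Expanding the logarithms of the last $D-d$ factors costs $O(L^2/D)=O(1)$ in total. We obtain
$$2\log n=d\log t+y+O(\log L),\qquad 2\phi(\beta)=d\log\chi_1-\beta(2L-y)+O(\log L).$$
The first identity gives $y\le2L+O(\log L)$, so $2\Psi\le d\log t+O(\log L)$. The choice $\beta=1/L$ gives the matching lower bound. Hence $V=L^{O(1)}nt^{-d/2}$.

If $y\le1$, then $n=L^{O(1)}t^{d/2}$ and $t\le CD$. If $y>1$, then $t=L^{O(1)}D$ and $n\ge L^{-C}D^{d/2}$. In both cases, $V=L^{O(1)}(1+nD^{-d/2})$. ∎

**Proof of Corollary 2.** Add the given point as an anchor, and let $F'$ be the new footprint size. At most $F'$ of the $n+1$ anchors have a neighbor that no other anchor selects. By exchangeability, the given point is one of them with probability at most $\mathbb EF'/(n+1)$. By Theorem 1 and Lemma 3, this is at most $mL^{10}e^{-\Psi(n,m)}$. ∎

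## References

F. Angiulli. On the behavior of intrinsically high-dimensional spaces: distances, direct and reverse nearest neighbors, and hubness. *JMLR*, 18(170):1–60, 2018.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory*, 61, 2015.

D. N. Kaslovsky and F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. *Information and Inference*, 3, 2014.

I. Kontoyiannis and R. Zamir. Mismatched codebooks and the role of entropy coding in lossy data compression. *IEEE Trans. Inform. Theory*, 52, 2006.

H. Li, J. Zhou, J. Lao, Y. Wang, Z. Ye, Y. Cao, J. Wang and M. Tang. Can you trust the vectors in your vector database? Black-hole attack from embedding space defects. arXiv:2604.05480, 2026.

W. Li, J. Hannig and S. Mukherjee. Subspace clustering through sub-clusters. arXiv:1811.06580, 2018.

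C. M. Newman, Y. Rinott and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 15, 1983.

M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 11:2487–2531, 2010.

I. Suzuki, K. Hara, M. Shimbo, M. Saerens and K. Fukumizu. Centering similarity measures to reduce hubs. *EMNLP*, 2013.

M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*, 6, 1978.

R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. *IEEE Trans. Inform. Theory*, 47, 2001.
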